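# A Short Convergence Proof for Boosted Sparse Unit-Rank Tensor Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of He, Chen, Xu, Zhou and Wang that their stagewise algorithm, SURF, approaches coordinate-wise minima of sparse unit-rank tensor regression as the step size vanishes. The proof examines a single iteration. When the tuning parameter decreases, no step of size $\epsilon$ lowers the objective appreciably, and convexity extends this to every displacement of one factor whose nonzero entries have magnitude at least $\epsilon$. Holding the displacement fixed as $\epsilon\to0$ gives the theorem. The original statement needs three clarifications, concerning the tolerance, the meaning of the limit and the backward step, and we show by counterexamples that each is needed.

## 1 Introduction

Stagewise methods approximate a regularization path by many small coordinate updates. For a predictor vector, the standard target is the LASSO [1],
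$$\min_{\mathbf w}\ J(\mathbf w)+\lambda\|\mathbf w\|_1,$$
where $J$ is the squared loss. Efron et al. [2] related forward stagewise fitting to this path, and Hastie et al. [3] explained how the two differ when the path is not monotone. Zhao and Yu [4] added backward steps. For a strongly convex loss, they proved convergence to the LASSO path when the step size $\epsilon$ tends to zero and the tolerance is $\xi=o(\epsilon)$.

For tensor predictors, He et al. [5] imposed a unit-rank constraint and introduced the SURF algorithm. Their Theorem 1 says that the iterates at which $\lambda$ decreases converge to coordinate-wise minimum points. They derive it from two lemmas, one on descent while $\lambda$ is constant and one on the absence of improving steps when $\lambda$ changes. Chen et al. [6] developed a related method for sparse factor regression. Two features separate these problems from the vector case. The problem is nonconvex, and updating one factor rescales the others, so a nonzero coefficient can be much smaller than $\epsilon$.

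In this paper, we deduce the theorem from one inequality between objective values. The proof needs no descent analysis along the path. Unlike the argument for the vector case in [4], it constructs no approximate subgradient and estimates no distance to a minimizer. The passage to the limit treats zero, small and large coefficients alike.

The ingredients have precedents. The absence of improving steps, which we reprove, is Lemma 4 of [5] and goes back to [4]. Reading near-optimality from failed trial steps is standard in direct search [7]. Comparing a whole displacement with its coordinate steps in the $\ell_1$ norm is familiar from the analysis of greedy methods [8, 9]. Our comparison is with [4] and the route set out in the main text of [5]; we have not examined the supplementary proofs of [5, 6].

## 2 Preliminaries on Tensors

We use the notation of [5]. Tensors lie in $\mathbb R^{I_1\times\cdots\times I_N}$, and $I=\prod_n I_n$. The inner product and the norms $\|\cdot\|_1$ and $\|\cdot\|_F$ are entrywise. The $i$-th standard basis vector is $\mathbf 1_i$.

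**Definition 1 (Unit-Rank Tensor).** A tensor of rank at most one is written as an outer product
$$\mathcal W=\sigma\,\mathbf w^{(1)}\circ\cdots\circ\mathbf w^{(N)},\qquad \sigma\ge0,\quad\|\mathbf w^{(n)}\|_1=1.$$
We put $\theta=(\sigma,\{\mathbf w^{(n)}\})$ and $\widehat{\mathbf w}^{(n)}=\sigma\mathbf w^{(n)}$.

**Definition 2 (Mode Substitution).** Given $\theta$ and $\mathbf v\in\mathbb R^{I_n}$, let
$$\mathcal W_n(\mathbf v)=\mathbf w^{(1)}\circ\cdots\circ\mathbf w^{(n-1)}\circ\mathbf v\circ\mathbf w^{(n+1)}\circ\cdots\circ\mathbf w^{(N)}.$$

This map is linear in $\mathbf v$. It satisfies $\mathcal W_n(\widehat{\mathbf w}^{(n)})=\mathcal W$ and $\|\mathcal W_n(\mathbf v)\|_1=\|\mathbf v\|_1$.

## 3 Sparse Unit-Rank Tensor Regression

Fix data $\{(\mathcal X^m,y^m)\}_{m=1}^M$ and $\alpha>0$. As in [5], the data are centered and each predictor entry has mean square one. The problem is
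$$\min_{\operatorname{rank}(\mathcal W)\le1}\ \Gamma(\mathcal W;\lambda)=J(\mathcal W)+\lambda\,\Omega(\mathcal W),\tag{1}$$
where
$$J(\mathcal W)=\frac1M\sum_{m=1}^M\big(y^m-\langle\mathcal X^m,\mathcal W\rangle\big)^2+\alpha\|\mathcal W\|_F^2,\qquad\Omega(\mathcal W)=\|\mathcal W\|_1.$$
Given $\theta$, write $J_n(\mathbf v)=J(\mathcal W_n(\mathbf v))$ and $\Gamma_n(\mathbf v;\lambda)=J_n(\mathbf v)+\lambda\|\mathbf v\|_1$. These are jointly continuous in $(\mathbf v,\lambda,\theta)$.

**Definition 3 (Coordinate-Wise Minimum).** The point $\theta$ is a coordinate-wise minimum point of (1) if, for every $n$, the vector $\widehat{\mathbf w}^{(n)}$ minimizes $\Gamma_n(\cdot\,;\lambda)$ over all of $\mathbb R^{I_n}$. We denote the set of these points by $\mathcal M(\lambda)$. The *solution paths* form the set $\mathcal S=\{(\lambda,\theta):\lambda\ge0,\ \theta\in\mathcal M(\lambda)\}$.

Put $L=1+\alpha$. Since $J_n$ is quadratic,
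$$J_n(\mathbf v+\mathbf d)=J_n(\mathbf v)+\nabla J_n(\mathbf v)^{\mathrm T}\mathbf d+Q_n(\mathbf d),\qquad \frac{\alpha}{I}\|\mathbf d\|_1^2\le Q_n(\mathbf d)\le L\|\mathbf d\|_1^2.\tag{2}$$
Here $Q_n(\mathbf d)=\frac1M\sum_m\langle\mathcal X^m,\mathcal W_n(\mathbf d)\rangle^2+\alpha\|\mathcal W_n(\mathbf d)\|_F^2$. The lower bound is Cauchy–Schwarz. The upper bound follows from the triangle inequality and the standardization.

## 4 Stagewise Unit-Rank Tensor Factorization (SURF)

Fix $\epsilon,\xi>0$. A *move* replaces one $\widehat{\mathbf w}^{(n)}$ by $\widehat{\mathbf w}^{(n)}\pm\epsilon\mathbf 1_i$ and then renormalizes as in Definition 1. We write $\Delta J$ and $\Delta\Omega$ for the resulting changes.

A move is *inward* if the entry is nonzero and the step has the opposite sign. Otherwise it is *outward*. Every move has $|\Delta\Omega|\le\epsilon$, and every outward move has $\Delta\Omega=\epsilon$. At iteration $t$, a move is *improving* if
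$$\Delta J+\lambda_t\,\Delta\Omega\le-\xi.$$

> **Algorithm 1 (SURF [5]).**
>
> *Initialization.* Let $\mathcal W_0$ minimize $J$ among the tensors $\pm\epsilon\,\mathbf 1_{i_1}\circ\cdots\circ\mathbf 1_{i_N}$, and set $\lambda_0=(J(0)-J(\mathcal W_0))/\epsilon$. Repeat the following while $\lambda_t>0$.
>
> *Backward step.* If some inward move is improving, take such a move and set $\lambda_{t+1}=\lambda_t$.
>
> *Forward step.* Otherwise, take a move with the least $\Delta J$ among all moves, and set
> $$\lambda_{t+1}=\min\Big\{\lambda_t,\ \frac{-\Delta J-\xi}{\Delta\Omega}\Big\}.$$

Conventions for ties, zero denominators and the factors of a zero iterate play no role in the proof.

**The backward test.** Section 5 of [5] describes backward steps as continuing until no active coordinate gives a descent of $\xi$, and Algorithm 1 follows that description. The pseudocode in [5] uses a *shortcut*: it tests only the inward move with the least $\Delta J$.

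Suppose the tested entry has magnitude at least $\epsilon$. Then the tested move also has the least possible $\Delta\Omega=-\epsilon$, so it is improving whenever any inward move is. The iteration is therefore a valid iteration of Algorithm 1. Our proofs apply to every such iteration, whatever happened earlier in the run. When the tested entry is smaller than $\epsilon$, the shortcut can make the theorem false (Section 6).

## 5 Convergence Analysis

This section states the results, and Appendix A proves them. Put
$$\delta=L\epsilon+\xi/\epsilon.$$
Lemma 1 turns a decrease of the tuning parameter into approximate optimality in every mode.

**Lemma 1.** *Suppose $\lambda_{t+1}<\lambda_t$. For every mode $n$ and every $\mathbf d\in\mathbb R^{I_n}$ whose nonzero entries have magnitude at least $\epsilon$,*
$$\Gamma_n(\widehat{\mathbf w}^{(n)}_t+\mathbf d;\lambda_t)\ \ge\ \Gamma_n(\widehat{\mathbf w}^{(n)}_t;\lambda_t)-\delta\|\mathbf d\|_1.\tag{3}$$

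Any fixed $\mathbf d$ satisfies this condition once $\epsilon$ is small. Taking limits in (3) gives the convergence theorem of [5].

**Theorem 1.** *Take any sequence of runs with $\epsilon\to0$ and $\xi/\epsilon\to0$, and in each run take any $t$ with $\lambda_{t+1}<\lambda_t$. Then the points $(\lambda_t,\theta_t)$ are bounded, and every limit point $(\lambda,\theta)$ satisfies $\theta\in\mathcal M(\lambda)$. Consequently,*
$$\sup_{t:\ \lambda_{t+1}<\lambda_t}\operatorname{dist}\big((\lambda_t,\theta_t),\,\mathcal S\big)\longrightarrow0.$$

The theorem assumes neither uniqueness of the minimum nor a lower bound on $\sigma_t$. It covers the choice $\xi=\epsilon^2/2$ used in [5].

One can also compare each factor with its exact minimizer at the same $\lambda_t$. The resulting bound is not needed for Theorem 1. It is $O(\epsilon)$ when $\xi=\epsilon^2/2$.

**Proposition 1.** *Suppose $\lambda_{t+1}<\lambda_t$, and let $\widetilde{\mathbf w}^{(n)}$ minimize $\Gamma_n(\cdot\,;\lambda_t)$ with the other factors taken from $\theta_t$. Then*
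$$\|\widehat{\mathbf w}^{(n)}_t-\widetilde{\mathbf w}^{(n)}\|_1\le\frac{I}{2\alpha}\,(\delta+2LI_n\epsilon).$$

## 6 Examples

The wording of [5] admits three stronger readings of the theorem. Each is false, even for centered and standardized data. Appendix B gives the calculations.

**Tolerance.** The statement in [5] asks only that $\epsilon,\xi\to0$. On a $2\times2$ problem with $\xi=c\epsilon$, for any fixed $c\in(0,1)$, there are iterates with $\lambda_{t+1}<\lambda_t$ that converge to a point outside $\mathcal S$. The condition $\xi=o(\epsilon)$ of [4] therefore cannot be dropped.

**Meaning of the limit.** On the same problem with $\xi=\epsilon^2/2$, there are such iterates for which $\operatorname{dist}(\theta_t,\mathcal M(\lambda_t))$ stays bounded away from zero. The cause is a jump in $\mathcal M(\lambda)$. Thus $\lambda_t$ must pass to the limit together with $\theta_t$, as it does in Theorem 1.

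**Backward shortcut.** On a $3\times3$ problem, rescaling leaves an entry equal to $\epsilon/2$. The shortcut keeps testing this entry and rejecting the move, which blocks the other backward steps. For every choice $\xi=o(\epsilon)$, there are iterates with $\lambda_{t+1}<\lambda_t$ that converge to a point outside $\mathcal S$. Ranking the inward moves by $\Gamma$ instead of $J$ repairs the pseudocode, since the result is an instance of Algorithm 1.

## Appendix A: Proofs

**Proof of Lemma 1.** Since $\lambda$ decreases, the step is a forward step, so no inward move is improving. Suppose some outward move were improving. The move actually taken has no larger $\Delta J$ and no larger $\Delta\Omega$, so it would be improving too, and hence outward. Then $(-\Delta J-\xi)/\epsilon\ge\lambda_t$, contradicting $\lambda_{t+1}<\lambda_t$. So no move is improving.

Put $\mathbf v=\widehat{\mathbf w}^{(n)}_t$, $\mathbf g=\nabla J_n(\mathbf v)$ and
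$$\phi_i(s)=g_is+\lambda_t\big(|v_i+s|-|v_i|\big).$$
Since no move is improving, (2) gives $\phi_i(\pm\epsilon)>-\xi-L\epsilon^2=-\delta\epsilon$. The function $\phi_i$ is convex and $\phi_i(0)=0$, so
$$\phi_i(s)\ge-\delta|s|\qquad\text{whenever }|s|\ge\epsilon.\tag{4}$$
Using (2) again,
$$\Gamma_n(\mathbf v+\mathbf d;\lambda_t)-\Gamma_n(\mathbf v;\lambda_t)\ \ge\ \sum_i\phi_i(d_i)\ \ge\ -\delta\|\mathbf d\|_1.\qquad\square$$

**Proof of Theorem 1.** Suppose $(\lambda_t,\theta_t)\to(\lambda,\theta)$ along a subsequence. Fix $n$ and any $\mathbf d\in\mathbb R^{I_n}$. Inequality (3) holds once $\epsilon$ is small, and $\delta\to0$. By continuity,
$$\Gamma_n(\widehat{\mathbf w}^{(n)}+\mathbf d;\lambda)\ge\Gamma_n(\widehat{\mathbf w}^{(n)};\lambda).$$
Hence $\theta\in\mathcal M(\lambda)$.

For boundedness, the factors have unit norm, and convexity of $J$ gives $0<\lambda_t\le\lambda_0\le\|\nabla J(0)\|_\infty$. Apply (3) with the $\mathbf d$ that cancels the entries of $\widehat{\mathbf w}^{(1)}_t$ of magnitude at least $\epsilon$. The remaining vector $\mathbf r$ has $\|\mathbf r\|_1\le\min\{\sigma_t,I_1\epsilon\}$, so
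$$\alpha\sigma_t^2/I\ \le\ J(\mathcal W_t)\ \le\ J_1(\mathbf r)+\delta\sigma_t\ =\ J(0)+o(1)+\delta\sigma_t.$$
Thus $\sigma_t$ is bounded. A bounded sequence whose limit points all lie in $\mathcal S$ approaches $\mathcal S$. The convergence is uniform because the choice of $t$ in each run was arbitrary. $\square$

**Proof of Proposition 1.** Keep the notation of Lemma 1. Put $\mathbf d=\widetilde{\mathbf w}^{(n)}-\mathbf v$ and $\mathbf h=\nabla J_n(\mathbf v+\mathbf d)$. Optimality of $\mathbf v+\mathbf d$ gives $h_id_i+\lambda_t(|v_i+d_i|-|v_i|)\le0$ for each $i$.

If $|d_i|\ge\epsilon$, combining this with (4) gives $(h_i-g_i)d_i\le\delta|d_i|$. If $|d_i|<\epsilon$, then $(h_i-g_i)d_i\le2L\epsilon\|\mathbf d\|_1$, because the Hessian of $J_n$ is positive semidefinite with diagonal entries at most $2L$. Summing over $i$ and using (2),
$$\frac{2\alpha}{I}\|\mathbf d\|_1^2\le2Q_n(\mathbf d)=(\mathbf h-\mathbf g)^{\mathrm T}\mathbf d\le(\delta+2LI_n\epsilon)\|\mathbf d\|_1.\qquad\square$$

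## Appendix B: Details of the Examples

Nothing here is used in Appendix A. Additive constants in $J$ are omitted.

### B.1 Tolerance and meaning of the limit

Take four orthogonal standardized predictors and a response for which
$$J(\mathbf W)=L\|\mathbf W\|_F^2-\langle\mathbf B,\mathbf W\rangle,\qquad\mathbf B=\begin{pmatrix}2&1\\1&2\end{pmatrix}.$$
By symmetry, assume the run starts in entry $(1,1)$.

At $\sigma\,\mathbf 1_1\circ\mathbf 1_1$, adding $\epsilon$ to this entry lowers $J$ by $\epsilon(2-2L\sigma-L\epsilon)$. Adding $\epsilon$ to an off-diagonal entry lowers $J$ by $\epsilon(1-L\epsilon)$. So for $t\ge1$, up to and including the first $t$ with $\sigma_t\ge1/(2L)$,
$$\mathbf W_t=\sigma_t\,\mathbf 1_1\circ\mathbf 1_1,\qquad\sigma_t=(t+1)\epsilon,\qquad\lambda_t=2-2L\sigma_t+L\epsilon-\xi/\epsilon.$$
No backward step occurs, since an inward move changes $\Gamma$ by $0$ at $t=0$ and by $+\xi$ afterwards.

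*Tolerance.* Let $\xi=c\epsilon$ with $0<c<1$, and choose $t$ with $\sigma_t\to1/(4L)$. Then $\lambda_{t+1}<\lambda_t$. At the limit, $\partial\Gamma/\partial\sigma=2L\sigma-2+\lambda=-c\ne0$, so the limit lies outside $\mathcal S$.

*Meaning of the limit.* Let $\xi=\epsilon^2/2$, and choose $\epsilon$ so that $(t+\frac12)\epsilon=1/(2L)$, with $t\to\infty$. Then $\lambda_t=1-\epsilon/2$. The next step is off-diagonal and gives $\lambda_{t+1}=\lambda_t-L\epsilon$.

Suppose a point of $\mathcal M(\lambda)$, with $\lambda<1$, were close to $\theta_t$. Its factors would be proportional to $(1,p)$ and $(1,q)$ with $|p|,|q|<1/2$. Optimality makes the first factor proportional to the soft-thresholding of $(2+q,\,1+2q)$ at level $\lambda(1+|q|)$. Hence $p\ge0$, and likewise $q\ge0$. It follows that
$$p=\frac{1-\lambda+(2-\lambda)q}{2-\lambda+(1-\lambda)q}>q.$$
By symmetry $q>p$, a contradiction.

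### B.2 Backward shortcut

**Data.** Let
$$F(\mathbf x)=\mathbf x^{\mathrm T}\mathbf A\mathbf x-\mathbf b^{\mathrm T}\mathbf x,\qquad\mathbf A=\begin{pmatrix}5&6&2\\6&9&2\\2&2&1\end{pmatrix},\qquad\mathbf b=\begin{pmatrix}20\\20\\14\end{pmatrix}.$$
Define symmetric matrices $\mathbf C$ and $\mathbf R$, both with unit diagonal, by
$$\mathbf x^{\mathrm T}\mathbf C\mathbf x=\|\mathbf x\|_2^2-\tfrac95x_1x_2,\qquad\mathbf z^{\mathrm T}\mathbf R\mathbf z=\tfrac{15}{16}(z_1-z_2)^2+\tfrac1{16}(z_1+z_2-4z_3)^2.$$
The matrices $\mathbf A$ and $\mathbf C$ are positive definite, and the kernel of $\mathbf R$ is spanned by $\mathbf z^*=(2,2,1)/5$.

Fix a large constant $K$ and put $\mathbf H=K\mathbf C-\operatorname{diag}(5,9,1)$, so that $\mathbf u^{\mathrm T}\mathbf H\mathbf u>9$ whenever $\|\mathbf u\|_1=1$. For $\mathbf W\in\mathbb R^{3\times3}$ with vector of row sums $\mathbf x$, set
$$J(\mathbf W)=F(\mathbf x)+\operatorname{tr}(\mathbf W^{\mathrm T}\mathbf H\mathbf W\mathbf R).$$

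The quadratic part $Q$ of $J$ is positive definite, and its $9\times9$ matrix $\mathbf Q$ has constant diagonal $K$. For small $\alpha>0$, the matrix $\frac{1+\alpha}{K}\mathbf Q-\alpha\mathbf I$ is positive definite with unit diagonal. It is therefore the sample covariance matrix of nine centered, standardized predictors with $M=10$. A response in their span supplies any desired linear term. Thus $\frac{1+\alpha}{K}J$ is a loss of the form in Section 3. Scaling $J$, $\lambda$ and $\xi$ together leaves the run unchanged, so we work with $J$.

Let $\epsilon\to0$ with $\xi=o(\epsilon)$. Write the iterates as $\mathbf x\circ\mathbf z$ with $\|\mathbf z\|_1=1$. We call moves in the two modes row moves and column moves.

**The first four steps.** Break the initial tie toward the smallest index. Then $\mathbf W_0=\epsilon\,\mathbf 1_1\circ\mathbf 1_1$ and $\lambda_0=20-K\epsilon$. On nonnegative matrices supported in the first two rows, $J=-20\|\mathbf W\|_1+Q(\mathbf W)$.

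During these steps the linear term dominates, so a forward step adds $\epsilon$ to row 1, row 2 or a column. Among these moves it minimizes $Q$. We have $Q=\epsilon^2(K\rho+O(1))$, with a constant independent of $K$, where
$$\rho=(\mathbf x^{\mathrm T}\mathbf C\mathbf x)(\mathbf z^{\mathrm T}\mathbf R\mathbf z)/\epsilon^2.$$
For large $K$ the step therefore minimizes $\rho$, which gives the following iterates.

| $t$ | $\mathbf x/\epsilon$ | $\sigma\mathbf z/\epsilon$ | $\rho$ |
|---|---|---|---|
| 0 | $(1,0,0)$ | $(1,0,0)$ | $1$ |
| 1 | $(1,1,0)$ | $(2,0,0)$ | $1/5$ |
| 2 | $(3/2,3/2,0)$ | $(2,1,0)$ | $3/40$ |
| 3 | $(2,2,0)$ | $(2,2,0)$ or $(2,1,1)$ | $1/20$ |
| 4 | $(5/2,5/2,0)$ | $(2,2,1)$ | $0$ |

At $t=0$ the competing values of $\rho$ are $4$, $1/4$ and $3/2$. At $t=1,2,3$ the two row moves increase $\rho$, and the table shows the best column move. No backward step intervenes, since for $t\le3$ an inward move changes $\Gamma$ by at least
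$$(20-\lambda_t)\epsilon-Q(\mathbf W_t)\ge K\epsilon^2-Q(\mathbf W_t)\ge0.$$

**Column moves are no longer selected.** Suppose $\mathbf z=\mathbf z^*$ and $\mathbf x\ge0$, and put $\mathbf u=\mathbf x/\|\mathbf x\|_1$. A column move with step $s=\pm\epsilon$ gives the loss
$$F(\mathbf x+s\mathbf u)+\epsilon^2\mathbf u^{\mathrm T}\mathbf H\mathbf u\ >\ F(\mathbf x+s\mathbf u)+9\epsilon^2\ \ge\ \sum_iu_iF(\mathbf x+s\mathbf 1_i).$$
So some active row does strictly better with the same $s$. This excludes column moves from both the backward and the forward selection.

**The remaining steps.** A move in row $i$ has $\Delta J=-sc_i+\epsilon^2A_{ii}$, where $\mathbf c=\mathbf b-2\mathbf A\mathbf x$. All $c_i$ exceed $3$ on the path described below, so forward steps have $s=+\epsilon$. Also,
$$c_1-c_2=2x_1+6x_2,\qquad c_3-c_1=6x_1+8x_2+2x_3-6.$$

While $x_1\ge5\epsilon/2$ and $x_2\ge\epsilon/2$, we have $c_1-c_2\ge8\epsilon$. The shortcut then prefers row 2 to row 1, and the forward step prefers row 1 to row 2. The forward step also prefers row 1 to row 3 while $c_3-c_1<-4\epsilon$. Hence $x_1$ grows to $1+O(\epsilon)$ with $x_3=0$, and during this phase $\lambda_t=20-10x_1+o(1)$.

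If $x_2\ge3\epsilon/2$, the tested move changes $\Gamma$ by $\epsilon(-2x_1+o(1))$. So $x_2$ falls to $\epsilon/2$ before $x_1$ exceeds $1/2+\epsilon$. From then on, the tested move sends $x_2$ to $-\epsilon/2$. It leaves $\Omega$ unchanged and increases $J$, so it is rejected.

Once $c_3-c_1>-4\epsilon$, the forward steps go to row 3, and each increases $c_3-c_1$ further. The shortcut still tests row 2, since $c_3-c_2\ge2-O(\epsilon)$. The ratio in the update of $\lambda$ is now
$$c_3-\epsilon-\xi/\epsilon=10-2x_3+o(1),$$
and it decreases strictly at each step. The value $\lambda_0$ and all ratios before this phase are at least $10-o(1)$.

At the first $t$ with $x_3\ge1$, we therefore have $\lambda_{t+1}<\lambda_t$, with $\lambda_t\to8$ and $\mathbf x\to(1,0,1)$. At this limit $c_1=6$, so $\partial\Gamma/\partial x_1=-6+8>0$ although $x_1=1$. Decreasing $x_1$ lowers $\Gamma$, so the limit is not a coordinate-wise minimum point. $\square$
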